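\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spread}{spread}

\begin{document}

\title{Rental Harmony Beyond Compensable Tenants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the rental harmony problem, $n$ tenants have to share $n$ rooms and a fixed rent without envy.
For continuous demands, a solution is known to exist when all tenants but one are \emph{compensable}: once the highest price reaches a common cap, they accept a cheaper room.
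This note proves existence for the larger class of \emph{ranked} tenants.
Roughly, when the cap is reached, a ranked tenant is drawn to a personal position in the price order: the cheapest room, the median room, the most expensive room, or any other.
The result holds for every $n$ and every combination of ranks, and also with a secretive or an extra agent.
Two further results are exact.
If each face of the price simplex carries a collective form of either Sperner's or Scarf's boundary condition, then a solution is guaranteed if and only if a certain M\"obius number is non-zero.
For arbitrary continuous demands on the boundary of the simplex that admit no solution there, a single integer decides whether a solution is guaranteed inside.
\end{abstract}

\section{The Problem}
\label{sec:intro}
A house with rooms $\M=\{1,\dots,n\}$ is rented by $n\geq 2$ tenants for a total of $R>0$.
A \emph{price-vector} is a vector $\p\in\mathbb{R}^n$ whose sum is $R$; negative prices are allowed.
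We write $p_{(k)}$ for the $k$-th highest price.
At each price-vector, tenant $i$ has a non-empty set $D_i(\p)$ of \emph{best rooms}, which may depend on all the prices.
Throughout the note, demands are assumed to be \emph{continuous}, meaning that each set $\{\p: j\in D_i(\p)\}$ is closed.
An \emph{envy-free allocation} is a price-vector together with a matching of every tenant to a different best room.

Some further assumption is needed, since two tenants might insist on the same room at all prices.
Three assumptions are classical.
A \emph{quasilinear} tenant maximizes $v_{i,j}-p_j$ for some values $v_{i,j}$ \citep{gale1960}.
An \emph{Archimedean} tenant has a complete and transitive preference on (room, price) pairs, weakly prefers lower prices, and weakly prefers any free room to any room that costs some fixed $T_0\geq R$ \citep{svensson1983,alkan1991}.
A \emph{miserly} tenant has a best room with a non-positive price whenever such a room exists \citep{su1999}.

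\citet{segalhalevi2022}, building on \citet{velez2016}, covered all three by one assumption.
Given a cap $T$, call a price-vector \emph{extreme} if its highest price is $T$.
\begin{quote}
\textbf{Compensable Tenants assumption:}
For some $T\geq R$, at every extreme price-vector, every tenant has a best room that costs less than $T$.
\end{quote}
(The original formulation also asks that some price be non-positive. This is automatic when the prices sum to $R\leq T$.)
His main theorem is that compensable tenants always have an envy-free allocation.
He extended it to roommates, to an extra agent, and to one secretive agent, who need not be compensable.

The compensable model lets prices influence tastes, but only as long as the highest price ultimately repels everybody.
Consider instead a tenant who wants to be seen neither as the big spender of the house nor as its cheapskate, and so maximizes $v_{i,j}-|p_j-p_{(2)}|$ in a house with three rooms.
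Let $R=1000$ and let the values be $(400,300,300)$.
For every $T\geq R$, the only best room at the prices $(T,T,R-2T)$ is room $1$, so this tenant is not compensable.
Neither is a tenant with the same values who regards price as a mark of status and maximizes $v_{i,j}+p_j$.
If two such tenants live in the house, the theorem does not apply.

This note proves three results.
\begin{enumerate}
\item An envy-free allocation exists whenever the tenants are \emph{ranked} (Theorem \ref{thm:ranked}).
This class contains the compensable tenants and both tenants above, and each tenant may have a different rank.
The extensions to a secretive agent and to an extra agent remain true. The extension to roommates remains true when the capacities are equal or the ranks are equal, and can fail otherwise (Section \ref{sec:extensions}).
\item Suppose that each set of rooms is marked in advance as repelling or as attracting the tenants when it is exactly the set of rooms that cost $T$.
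Theorem \ref{thm:mixed} determines which markings guarantee an envy-free allocation.
\item Theorem \ref{thm:index} gives a necessary and sufficient condition for the demands at extreme price-vectors to guarantee an envy-free allocation.
\end{enumerate}

The proofs use the mapping degree, which has been applied to such problems before.
\citet{musin2017}, extending the averaging argument of \citet{gale1984}, proved existence when the union of the tenants' demands has non-zero degree on the boundary.
This presupposes that at each boundary point some room is wanted by nobody, which fails as soon as one tenant wants the cheapest rooms and another wants the most expensive ones.
\citet{avvakumov2021} proved existence when the boundary demands are symmetric under renaming the rooms and $n$ is a prime power, and showed that this fails for all other odd $n$.
Ranked tenants need not be symmetric, and $n$ is arbitrary.
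A different line of work asks only that certain groups of agents jointly satisfy a Sperner-type condition; see \citet{mcginnis2024} and the references there.

\section{Degree Lemmas}
\label{sec:lemmas}
With the extensions in mind, in this section there are $m\geq 2$ rooms, $\M=\{1,\dots,m\}$, and any finite number of tenants.
Let $H=\{u\in\mathbb{R}^m:\sum_j u_j=0\}$.

We use the following standard facts (see \citealp{outerelo2009}).
Let $B$ be a convex body in $H$ or in a translate of $H$. Every continuous $f:\partial B\to H\setminus\{0\}$ has an integer degree.
It can be computed by extending $f$ to $B$ and counting, with the signs of the Jacobians, the preimages of a regular value close to $0$.
Two maps that never point in opposite directions have the same degree, and $\deg(-f)=(-1)^{m-1}\deg f$.
Finally, $f$ has a continuous extension to $B$ with no zero if and only if $\deg f=0$; the ``if'' part is Hopf's extension theorem.

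Call $S\subseteq\M$ \emph{proper} if $S\neq\emptyset,\M$. For a proper $S$ and $u\in\mathbb{R}^m$, put
\begin{align*}
u(S)=\sum_{j\in S}u_j,
\qquad
e_S=\one_S-\tfrac{|S|}{m}\one,
\qquad
\lambda_S(u)=\Big(\min_{j\in S}u_j-\max_{j\notin S}u_j\Big)^+,
\end{align*}
where $x^+=\max(x,0)$.
Call $S$ a \emph{top set} of $u$ if $\lambda_S(u)>0$. The top sets of $u$ form a chain.
For $u,z\in H$ we have
\begin{align}
\label{eq:decomp}
u=\sum_S\lambda_S(u)\,e_S,
\qquad\qquad
\langle z,e_S\rangle=z(S).
\end{align}
Every non-zero $u\in H$ has a top set, and $u(S)>0$ for each of its top sets.

\subsection*{A map that reverses some gaps}
Let $\F$ be a family of proper sets. Put $\eps_S=-1$ for $S\in\F$ and $\eps_S=1$ otherwise, and define
\begin{align*}
\Gamma(u)=\sum_S\eps_S\,\lambda_S(u)\,e_S .
\end{align*}
This map is Lipschitz and positively homogeneous, and it is unchanged when a constant is added to all coordinates of $u$.
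If $u_{\sigma(1)}\geq\dots\geq u_{\sigma(m)}$ and $U_s=\{\sigma(1),\dots,\sigma(s)\}$, then
\begin{align}
\label{eq:flip}
\Gamma(u)_{\sigma(s)}-\Gamma(u)_{\sigma(s+1)}=\eps_{U_s}\cdot\big(u_{\sigma(s)}-u_{\sigma(s+1)}\big).
\end{align}
So the only zero of $\Gamma$ in $H$ is $0$.
A similar map appears in \citet{bludov2025}, in a setting where it commutes with complementation and therefore has odd degree.
We need the exact degree for every $\F$. Let
\begin{align*}
\chi(\F)=\sum_{r\geq 0}(-1)^r\cdot\#\{\text{chains } S_1\subsetneq\dots\subsetneq S_r \text{ in }\F\},
\end{align*}
where the empty chain is counted once.
Up to sign, this is the M\"obius number of the poset $\F\cup\{\emptyset,\M\}$.

\begin{lemma}
\label{lem:degree}
(a) On the boundary of any convex body in $H$ with $0$ in its interior, $\deg\Gamma=\chi(\F)$.

(b) If membership in $\F$ depends only on the size of a set, then $\chi(\F)\neq 0$.
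\end{lemma}
\begin{proof}
Take $w\in H$ close to $0$ with $w_1>\dots>w_m$.
By \eqref{eq:flip}, every preimage of $w$ has distinct coordinates, so it lies in an open cone $u_{\sigma(1)}>\dots>u_{\sigma(m)}$.
On this cone $\Gamma$ is linear, with determinant $\prod_s\eps_{U_s}$.
The cone contains one preimage if
\begin{align}
\label{eq:descent}
U_s\in\F \iff \sigma(s)>\sigma(s+1)\qquad\text{for all } s<m,
\end{align}
and none otherwise. Writing $[\cdot]$ for the indicator of a condition, we get
\begin{align*}
\deg\Gamma=\sum_\sigma\prod_{s=1}^{m-1}\Big([\sigma(s)<\sigma(s+1)]-[U_s\in\F]\Big).
\end{align*}
Expand the product. A non-zero term consists of a chain of $r$ sets in $\F$, and a permutation that has these sets as initial segments and increases at all other positions. Its value is $(-1)^r$.
Each chain has exactly one such permutation. This proves (a).

If $\F=\{S:|S|\in K\}$ with $K\subseteq\{1,\dots,m-1\}$, then \eqref{eq:descent} says that the descent set of $\sigma$ is $K$.
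Hence $\chi(\F)$ is $(-1)^{|K|}$ times the number of permutations with descent set $K$.
There is at least one: cut the list $1,\dots,m$ after every position outside $K$, and reverse each piece.
\end{proof}
The formula in the last paragraph is the classical one for rank-selected Boolean lattices \citep[Chapter 3]{stanley2012}.

\subsection*{A continuous excess demand}
Give each tenant $i$ a weight $b_i>0$ and each room $j$ a capacity $a_j>0$, with $\sum_i b_i=\sum_j a_j$.
A \emph{placement} is a non-negative matrix $w$ with $\sum_j w_{i,j}=b_i$ for all $i$.
Its \emph{excess} is the vector $z(w)\in H$ given by $z(w)_j=\sum_i w_{i,j}-a_j$.
A price-vector is \emph{balanced} if some placement with zero excess uses only best rooms.

Tenant $i$ \emph{insists} on $S$ if $D_i(\p)\subseteq S$.
The set $S$ is \emph{overdemanded} if the total weight of the tenants who insist on it exceeds $a(S)$; in that case $\p$ is not balanced.
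By continuity, $D_i(\q)\subseteq D_i(\p)$ for all $\q$ near $\p$. So a set that is overdemanded at $\p$ is overdemanded near $\p$ too.

In the basic problem $m=n$ and all weights and capacities are $1$. There, by Hall's marriage theorem, $\p$ is balanced if and only if it supports an envy-free allocation.

\begin{lemma}
\label{lem:excess}
Let continuous demands be given on a compact set $X$ of price-vectors.
There is a continuous $y:X\to H$ such that $y(\p)=0$ only if $\p$ is balanced, and every top set of $y(\p)$ is overdemanded at $\p$.
\end{lemma}
\begin{proof}
Let $d_{i,j}(\p)$ be the distance from $\p$ to $\{\q\in X: j\in D_i(\q)\}$, or $1$ if this set is empty.
It is continuous, and it vanishes exactly when $j\in D_i(\p)$.
Among all placements, minimize
\begin{align*}
\tfrac12\|z(w)\|^2+\sum_{i,j}w_{i,j}\,d_{i,j}(\p).
\end{align*}
By strict convexity of the squared norm, all minimizers have the same excess. Call it $y(\p)$.
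The set of placements is compact, and a limit of minimizers is a minimizer at the limit price-vector. Hence $y$ is continuous.

Fix $\p$ and a minimizer $w$, and write $y=y(\p)$.
Suppose $w_{i,j}>0$ and $l\in D_i(\p)$. Moving a little of $i$'s weight from $j$ to $l$ cannot reduce the objective, so
\begin{align}
\label{eq:opt}
y_l\geq y_j+d_{i,j}(\p).
\end{align}
If $y=0$, this gives $d_{i,j}(\p)=0$. So $w$ uses only best rooms, and $\p$ is balanced.
If $S$ is a top set of $y$, then \eqref{eq:opt} shows that every tenant who places any weight in $S$ insists on $S$.
The weight placed in $S$ is $a(S)+y(S)>a(S)$, so $S$ is overdemanded.
\end{proof}
The objective is a congestion potential in the style of \citet{beckmann1956}. Reading extremal sets off the level sets of a minimum-norm point goes back to \citet{fujishige1980}.

\subsection*{What happens when there is no zero}
Fix a \emph{cap} $T$ and a \emph{tolerance} $C\geq 0$ such that
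\begin{align}
\label{eq:cap}
L:=mT-R>\binom{m}{2}C.
\end{align}
Let $P$ be the simplex of price-vectors in which no price exceeds $T$. Its boundary consists of the extreme price-vectors.

The \emph{gaps} of a vector $u$ are the differences $g_s=u_{(s)}-u_{(s+1)}$ between consecutive coordinates in decreasing order. Define
\begin{align*}
\spread(u)=\sum_{s=1}^{m-1}(m-s)\,g_s=m\max_j u_j-\sum_j u_j .
\end{align*}
A price-vector is in $P$ when its spread is at most $L$, and is extreme when its spread equals $L$.

List the rooms by decreasing price, and cut the list at every gap larger than $C$.
We call the pieces \emph{tiers}; the first tier is the most expensive one.
When $C=0$, a tier is just a maximal set of equally priced rooms.
By \eqref{eq:cap}, an extreme price-vector has at least two tiers.

\begin{lemma}
\label{lem:chain}
Suppose $\chi(\F)\neq 0$, and let $y:P\to H$ be continuous with no zero.
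Then there are an extreme price-vector $\p$, proper sets $S_1\subsetneq\dots\subsetneq S_r$ with $r\geq 1$, and numbers $\tau_1,\dots,\tau_r>0$, such that:

(a) $y(\p)=\sum_{h=1}^r\eps_{S_h}\tau_h\,e_{S_h}$.

(b) For each $h\leq r$, the vector $\p$ is a limit of extreme price-vectors whose first tier is $S_h$ and, if $h<r$, whose second tier is $S_{h+1}\setminus S_h$.
\end{lemma}
\begin{proof}
We first map $H$ onto $P$.
Given $u\in H$, shrink its gaps one after the other from the top, never taking a gap below $C$, and stop as soon as the spread is at most $L$.
Explicitly, the gap $g_s$ is reduced by
\begin{align*}
\mu_s=\min\bigg\{(g_s-C)^+,\ \frac{1}{m-s}\Big(\spread(u)-L-\sum_{t<s}(m-t)(g_t-C)^+\Big)^+\bigg\}.
\end{align*}
By \eqref{eq:cap}, $\sum_s(m-s)(g_s-C)^+>\spread(u)-L$. Therefore $\sum_s(m-s)\mu_s=(\spread(u)-L)^+$.
Let $U_s$ be the set of the $s$ rooms with the largest coordinates in $u$, and put
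\begin{align*}
\nu(u)=\sum_s\mu_s\,e_{U_s},
\qquad\qquad
\p(u)=\tfrac{R}{m}\one+u-\nu(u).
\end{align*}
Each $\mu_s$ is continuous in $u$, we have $0\leq\mu_s\leq g_s$, and $U_s$ is well-defined and locally constant where $g_s>0$. So $\nu$ is well-defined and continuous.
The vector $\p(u)$ is sorted in the same order as $u$, with gaps $\gamma_s=g_s-\mu_s$.
It lies in $P$, and it is extreme if $\nu(u)\neq 0$.

Now consider the map
\begin{align*}
F(u)=\Gamma(\nu(u))-y(\p(u)).
\end{align*}
Since $u-\nu(u)$ and $y$ are bounded and $\Gamma$ is Lipschitz, $F-\Gamma$ is bounded on $H$.
By homogeneity, $\|\Gamma(u)\|\to\infty$ as $\|u\|\to\infty$.
So on a large sphere $F$ has degree $\chi(\F)\neq 0$, and $F(u)=0$ for some $u$.

Let $\p=\p(u)$. Since $y(\p)\neq 0$, we have $\nu(u)\neq0$, so $\p$ is extreme.
Let $t_1<\dots<t_r$ be the positions with $\mu_{t_h}>0$, and put $S_h=U_{t_h}$ and $\tau_h=\mu_{t_h}$.
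Then $F(u)=0$ is statement (a).

For (b), the shrinking rule gives
\begin{align*}
\gamma_{t_h}\geq C\quad\text{for all } h\leq r,
\qquad\qquad
\gamma_s\leq C\quad\text{for all } s<t_r.
\end{align*}
Fix $h$. Add $\delta>0$ to those of $\gamma_{t_h},\dots,\gamma_{t_r}$ that equal $C$, and multiply all the other gaps by the factor $\theta\leq 1$ that brings the spread back to $L$.
Those other gaps contribute at least $L-\binom m2C>0$ to the spread of $\p$, so $\theta\to1$ as $\delta\to0$.
The new gaps, with the same order of rooms, define an extreme price-vector that tends to $\p$.
For small $\delta$, the positions $s\leq t_r$ at which its gap exceeds $C$ are exactly $t_h,\dots,t_r$. This proves (b).
\end{proof}
When $C=0$ and $\F=\emptyset$, the map $F$ is the usual normal map of a variational inequality on $P$ \citep{robinson1992}. The reversed signs are what allows some tenants to be attracted to high prices.

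\section{Ranked Tenants}
\label{sec:ranked}
The following assumption replaces compensability.
\begin{quote}
\textbf{Ranked Tenants assumption:}
There are a common cap $T$ and a common tolerance $C$ satisfying \eqref{eq:cap}, and each tenant $i$ has a \emph{rank} $k_i\in\{1,\dots,m\}$, such that the following holds at every extreme price-vector.
If the $k_i$-th most expensive room is in the first or the second tier, then $i$ has a best room in that same tier.
Otherwise, $i$ has a best room outside the first tier.
\end{quote}
Nothing but continuity is required at the other price-vectors.
In the basic problem, where $m=n$, the assumption covers the following tenants.
\begin{itemize}
\item A compensable tenant has rank $n$, with $C=0$ and the same $T$.
Indeed, the cheapest room is always in the last tier, so rank $n$ asks only for a best room outside the first tier. When $C=0$, the first tier consists of the rooms that cost $T$.
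\item Call tenant $i$ \emph{anchored} if there are $k_i$ and $C_i$ such that, at every price-vector, $i$ has a best room $j$ with $|p_j-p_{(k_i)}|\leq C_i$.
Two rooms whose prices differ by at most $C$ are in the same tier. So this tenant has rank $k_i$ for every $C\geq C_i$ and every $T$ satisfying \eqref{eq:cap}.
An example is a tenant who maximizes
\begin{align*}
v_{i,j}(\p)-\alpha_i\,|p_j-p_{(k_i)}|,
\end{align*}
where $\alpha_i>0$ and the values $v_{i,j}$ are bounded continuous functions.
With constant values and $\alpha_i=1$, the choice $k_i=n$ gives the quasilinear tenants, and the choices $k_i=2$ and $k_i=1$ give the two tenants of Section \ref{sec:intro}.
\item Miserly and Archimedean tenants have rank $n$ for every $C$, once $T$ is large enough.
When $T\geq R$, an extreme price-vector has a room of non-positive price, whereas every room in the first tier costs at least $T-(n-1)C$.
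It suffices that this amount be positive for a miserly tenant, and at least $T_0$ for an Archimedean one.
\end{itemize}

\begin{theorem}
\label{thm:ranked}
Ranked tenants always have an envy-free allocation in which no price exceeds $T$, whatever their ranks are.
\end{theorem}

We prove a weighted form, which will also give the extensions.

\begin{proposition}
\label{prop:weighted}
Suppose there are $m$ rooms with capacities $a_j$, and ranked tenants with weights $b_i$, where $\sum_i b_i=\sum_j a_j$. Let
\begin{align}
\label{eq:family}
\F=\Big\{S\text{ proper}:\ \sum_{i:\,k_i\leq|S|}b_i>a(S)\Big\}.
\end{align}
If $\chi(\F)\neq0$, then $P$ contains a balanced price-vector. In particular, this holds whenever all capacities are equal.
\end{proposition}
\begin{proof}
Suppose that no price-vector in $P$ is balanced. Then the map $y:P\to H$ of Lemma \ref{lem:excess} has no zero.
Take $\p$ and $S_1,\dots,S_r$ from Lemma \ref{lem:chain}, and put $S_0=\emptyset$ and $S_{r+1}=\M$.

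We claim that a tenant $i$ with $|S_{h-1}|<k_i\leq|S_h|$ has a best room in $S_h\setminus S_{h-1}$ at $\p$.
By continuity, it is enough to find such a best room at price-vectors arbitrarily close to $\p$. Lemma \ref{lem:chain}(b) supplies them:
\begin{itemize}
\item If $h=1$, use price-vectors whose first tier is $S_1$. This tier contains the $k_i$-th most expensive room.
\item If $2\leq h\leq r$, use price-vectors whose first two tiers are $S_{h-1}$ and $S_h\setminus S_{h-1}$. The second of these contains the $k_i$-th most expensive room.
\item If $h=r+1$, use price-vectors whose first tier is $S_r$. The $k_i$-th most expensive room is outside this tier, so in both cases of the assumption $i$ has a best room outside it.
\end{itemize}

Place each tenant entirely in the best room given by the claim, and let $z$ be the excess of this placement.
The tenants placed in $S_h$ are exactly those with $k_i\leq|S_h|$.
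By \eqref{eq:family}, $z(S_h)>0$ if $S_h\in\F$, and $z(S_h)\leq 0$ otherwise. So Lemma \ref{lem:chain}(a) gives
\begin{align*}
\langle z,y(\p)\rangle=\sum_{h=1}^r\tau_h\,\eps_{S_h}\,z(S_h)\leq 0 .
\end{align*}
On the other hand, every top set $S$ of $y(\p)$ is overdemanded, and the placement uses only best rooms, so $z(S)>0$. Since $y(\p)\neq 0$, \eqref{eq:decomp} gives
\begin{align}
\label{eq:positive}
\langle z,y(\p)\rangle=\sum_S\lambda_S(y(\p))\,z(S)>0,
\end{align}
a contradiction.

If all capacities are equal, then membership in $\F$ depends only on $|S|$, and $\chi(\F)\neq0$ by Lemma \ref{lem:degree}(b).
\end{proof}

Theorem \ref{thm:ranked} is the case in which $m=n$ and all weights and capacities are $1$.
Choosing first $C$ and then $T$ large enough, we get a statement that mentions neither of them.

\begin{corollary}
\label{cor:mixture}
If each tenant has a continuous demand and is anchored, miserly or Archimedean, then an envy-free allocation exists. Different tenants may be of different kinds and have different anchors.
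\end{corollary}

\begin{remark*}
The reference to the second tier cannot be deleted from the assumption.
Let $n=3$ and $C=0$, and suppose that the best rooms of every tenant are always exactly $1$ and $2$.
If the second most expensive room is in the first tier, each tenant has a best room in that tier. Otherwise each has a best room outside it.
Yet nobody ever accepts room $3$.
\end{remark*}

\section{Mixing Sperner's and Scarf's Conditions}
\label{sec:mixed}
In this section and the next, $m=n$, all weights and capacities are $1$, the cap is any $T>R/n$, and $C=0$.
For an extreme $\p$, let $J(\p)$ be the set of rooms that cost $T$. It identifies the face of $P$ whose relative interior contains $\p$.

On the simplex $P$, Sperner's boundary condition says that every tenant has a best room outside $J(\p)$. The dual condition of \citet{scarf1982} says that every tenant has a best room inside $J(\p)$, and then, by continuity, all rooms of $J(\p)$ are best.
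We weaken both to conditions on the tenants as a group, and let each face choose between them.
Call a set $S$ \emph{underdemanded} if fewer than $|S|$ tenants have a best room in it; equivalently, if its complement is overdemanded.
Let $\F$ be a family of proper sets.
\begin{quote}
\textbf{$\F$-Consistent Tenants assumption:}
At every extreme price-vector $\p$, if $J(\p)\notin\F$ then no subset of $J(\p)$ is overdemanded, and if $J(\p)\in\F$ then no subset of $J(\p)$ is underdemanded.
\end{quote}
Compensable tenants are $\emptyset$-consistent, but an $\emptyset$-consistent group need not contain any compensable tenant.
For example, it suffices that at extreme price-vectors each tenant $i$ has a best room that either costs less than $T$ or is room $i$.
The two pure cases, in which $\F$ is empty or contains all proper sets, are close in spirit to the proof of \citet{azrieli2014}, which combines Hall's condition with the KKMS theorem.
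The next theorem settles all the cases.

\begin{theorem}
\label{thm:mixed}
Every group of $\F$-consistent tenants has an envy-free allocation if and only if $\chi(\F)\neq 0$.
In particular, an envy-free allocation exists whenever membership in $\F$ depends only on the size of a set.
\end{theorem}
\begin{proof}
Suppose that $\chi(\F)\neq0$, but some $\F$-consistent tenants have no envy-free allocation with prices in $P$.
Apply Lemmas \ref{lem:excess} and \ref{lem:chain}, and put $S_0=\emptyset$ and $S_{r+1}=\M$.
The vector $y(\p)$ has a constant value $c_h$ on each $S_h\setminus S_{h-1}$, and $c_h-c_{h+1}=\eps_{S_h}\tau_h$ for $h\leq r$.
These values are not all equal, so $c_{r+1}$ is not both the largest and the smallest.

Suppose it is not the largest, and let $h\leq r$ be the last index at which the maximum is attained.
Then $c_h>c_{h+1}$, so $S_h\notin\F$.
The rooms at which $y(\p)$ is maximal form a top set contained in $S_h$.
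This set is overdemanded at $\p$, and hence near $\p$.
By Lemma \ref{lem:chain}(b), it is overdemanded at some extreme $\q$ with $J(\q)=S_h$, contrary to the assumption.

Suppose instead that $c_{r+1}$ is not the smallest, and let $h\leq r$ be the last index at which the minimum is attained. Then $S_h\in\F$.
The rooms at which $y(\p)$ is minimal form a subset of $S_h$ whose complement is a top set.
This subset is underdemanded at $\p$ and near $\p$, and we get a contradiction in the same way.

Conversely, suppose $\chi(\F)=0$.
Define $y(\p)=-\Gamma(\p)$ on the boundary of $P$ and outside $P$.
By Lemma \ref{lem:degree}(a), its degree on $\partial P$ is $0$. So it extends to a continuous map from all price-vectors to $H\setminus\{0\}$.
Define continuous demands by
\begin{align*}
D_i(\p)=\big\{j:\ y(\p)_j\geq y(\p)_{(\max(i-1,1))}\big\},\qquad i=1,\dots,n.
\end{align*}
Each $D_i(\p)$ is either $\M$ or a top set of $y(\p)$, and exactly $|U|+1$ tenants insist on a top set $U$.
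The tenants who insist on a proper set $S$ are those who insist on the largest top set inside $S$; if there is no such top set, there are none.
Hence the overdemanded sets are exactly the top sets of $y(\p)$.
Since $y(\p)\neq0$, there is no envy-free allocation at any price-vector.

It remains to check consistency. Let $\p$ be extreme, let $J=J(\p)$, and let $l$ be a most expensive room outside $J$.
By \eqref{eq:flip}, $y(\p)_j-y(\p)_l=-\eps_J\,(T-p_l)$ for every $j\in J$.
If $J\notin\F$, then $J$ contains no maximal coordinate of $y(\p)$, so it contains no top set.
If $J\in\F$, then $J$ contains no minimal coordinate, so it contains no complement of a top set.
Thus the tenants are $\F$-consistent.

The last sentence of the theorem follows from Lemma \ref{lem:degree}(b).
\end{proof}

\begin{remark*}
If $\F$ consists of $t$ sets, none of which contains another, then $\chi(\F)=1-t$.
So reversing the boundary condition on one face destroys the guarantee, while reversing it on two such faces restores it.
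\end{remark*}

\section{Arbitrary Tenants}
\label{sec:index}
The compensable, ranked and consistent assumptions all restrict the demands only at extreme price-vectors.
We now determine exactly when such information guarantees an envy-free allocation.

Let continuous demands of $n$ tenants be given on $\partial P$.
If they admit an envy-free allocation at an extreme price-vector, there is nothing to decide, so suppose they do not.
By Lemma \ref{lem:excess}, there is a continuous $y:\partial P\to H\setminus\{0\}$ such that all top sets of $y(\p)$ are overdemanded at $\p$.
Call its degree the \emph{index} of the demands.
The index does not depend on the choice of $y$. If two such maps pointed in opposite directions somewhere, then a set and its complement would both be overdemanded, which takes at least $n+2$ tenants.

For identical tenants, the next theorem amounts to the relation between extensions of a cover and its homotopy class, studied by \citet{musin2016}.
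The point here is that $n$ different demands create no further obstruction.

\begin{theorem}
\label{thm:index}
Let continuous demands be given on $\partial P$, with no envy-free allocation there.

(a) If the index is non-zero, then every continuous extension of the demands has an envy-free allocation with prices in $P$.

(b) If the index is zero, then some continuous extension of the demands to all price-vectors has no envy-free allocation.
\end{theorem}
\begin{proof}
(a) Apply Lemma \ref{lem:excess} to the extension, with $X=P$. The resulting map has non-zero degree on $\partial P$. So it has a zero, which is a balanced price-vector.

(b) Let $P'$ be the simplex $P$ shrunk by half towards its center, and let $\rho$ be the radial projection from the center onto $\partial P$.
The map $y\circ\rho$ has degree $0$ on $\partial P'$, so it extends to a continuous $\tilde y:P'\to H\setminus\{0\}$.
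For $\p\in P'$, let $A(\p)$ be the set of rooms at which $\tilde y(\p)$ is maximal; it is a proper set. Define
\begin{align*}
\tilde D_i(\p)=
\begin{cases}
D_i(\rho(\p)) & \text{outside } P',\\
D_i(\rho(\p))\cup A(\p) & \text{on }\partial P',\\
A(\p) & \text{in the interior of } P'.
\end{cases}
\end{align*}
These demands agree with the given ones on $\partial P$. They are continuous, since each set $\{\p:j\in\tilde D_i(\p)\}$ is a union of two closed sets.

Outside $P'$ there is no envy-free allocation, because there is none on $\partial P$.
In the interior of $P'$, all $n$ tenants insist on $A(\p)$.
On $\partial P'$, the set $A(\p)$ is a top set of $y(\rho(\p))$, so it is overdemanded at $\rho(\p)$. The tenants who insist on it at $\rho(\p)$ also insist on it at $\p$, so it is overdemanded at $\p$.
\end{proof}

\begin{remark*}
For compensable tenants the index, when defined, is $\pm1$. Indeed, $J(\p)$ is never overdemanded, so $y(\p)$ is never opposite to $\frac Rn\one-\p$.

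Ranked tenants reach other values. Suppose $D_i(\p)=\{j:p_j=p_{(k)}\}$ for all $i$, and let $\F$ consist of the proper sets of size at least $k$.
If everybody is placed in a $k$-th most expensive room, the excess $z$ satisfies $\langle z,-\Gamma(\p)\rangle>0$. As in \eqref{eq:positive}, also $\langle z,y(\p)\rangle>0$.
So $y$ and $-\Gamma$ are never opposite, and the index is $\pm\chi(\F)=\pm\binom{n-1}{k-1}$, by counting the permutations with descent set $\{k,\dots,n-1\}$.
\end{remark*}

\section{Extensions}
\label{sec:extensions}
\citet{segalhalevi2022} derived three extensions for compensable tenants from a weighted lemma of \citet{meunier2019}.
Proposition \ref{prop:weighted} can take the place of that lemma. The choices of weights below are, up to scaling, the ones he used.

The first setting has a \emph{secretive agent} \citep{asada2018,frick2019}: the prices of $n$ rooms must be fixed using the demands of only $n-1$ tenants.

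\begin{theorem}
\label{thm:secretive}
Given $n$ rooms and $n-1$ ranked tenants, there is a price-vector at which, whichever room the last tenant takes, the others can be matched to the remaining rooms without envy.
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:weighted} with $b_i=n$ and $a_j=n-1$.
At a balanced price-vector, any $t\geq1$ tenants place a weight of $tn$ in their best rooms, so they have more than $t$ best rooms between them.
Hall's condition therefore survives the removal of any one room.
\end{proof}
In particular, in Theorem \ref{thm:ranked} and Corollary \ref{cor:mixture} one tenant may be completely arbitrary.

The second setting has an \emph{extra agent} \citep{meunier2019}: there is one tenant too many, and the prices must be fixed before it is known who leaves.

\begin{theorem}
\label{thm:extra}
Given $n$ rooms and $n+1$ ranked tenants, there is a price-vector at which, whichever tenant leaves, the others can be matched to the rooms without envy.
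\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:weighted} with $b_i=n$ and $a_j=n+1$.
At a balanced price-vector, any $t\geq 1$ rooms receive a weight of $t(n+1)$, so more than $t$ tenants have a best room among them.
Hall's condition therefore survives the removal of any one tenant.
\end{proof}

The third setting has \emph{roommates} \citep{azrieli2014}: there are $m\geq 2$ rooms, room $j$ must house exactly $a_j\geq 1$ tenants, and $\sum_j a_j=n$.
Ranks and tiers refer to the prices of whole rooms.

\begin{theorem}
\label{thm:roommates}
Ranked tenants have an envy-free allocation with roommates whenever the family \eqref{eq:family}, with all $b_i=1$, satisfies $\chi(\F)\neq0$.
This is always the case if all rooms have the same capacity, or if all tenants have the same rank.
\end{theorem}
\begin{proof}
Proposition \ref{prop:weighted} gives a placement with zero excess that uses only best rooms.
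The weights and capacities are integers, so by the integrality of network flows there is such a placement with integer entries. It is an envy-free allocation.
If all ranks equal $k$, then $\F$ consists of the proper sets of size at least $k$. So in both special cases membership in $\F$ depends only on size, and Lemma \ref{lem:degree}(b) applies.
\end{proof}
The known result for compensable roommates is the case $C=0$ with all ranks equal to $m$.

\begin{remark*}
When both the capacities and the ranks differ, there may be no envy-free allocation.
Take two rooms with capacities $1$ and $3$, and let $T=R$ and $C=0$.
Two tenants of rank $1$ accept room $1$ when $p_1\geq R/3$ and room $2$ when $p_1\leq R/3$.
Two tenants of rank $2$ accept room $1$ when $p_1\leq 2R/3$ and room $2$ when $p_1\geq 2R/3$.
At every price-vector, at least two tenants insist on room $1$.
Here $\F=\{\{1\}\}$ and $\chi(\F)=0$.
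\end{remark*}

\section{Future Work}
The proofs above give no efficient algorithm.
Can an envy-free allocation be computed in polynomial time for tenants who maximize $v_{i,j}-|p_j-p_{(k_i)}|$, as it can when all of them are quasilinear?
Which unequal capacities guarantee an envy-free allocation with roommates for every combination of ranks?
Do the multi-house results of \citet{nyman2020} have an analogue for ranked tenants?

\end{document}
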